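# How Many Thresholds Does Edit Discovery Need When the Score Only Ranks?

Claude

*Autonomous unpublished manuscript*

## Abstract

Edit discovery selects AI responses for review by a costly editor. It minimizes the edit rate among skipped responses (Type-II error), subject to a budget and a tolerance $\varepsilon$ on the confirmation rate among selected responses (Type-I error). Mirrokni, Kiyani, Pappas and Hassani showed that the optimal policy compares the edit probability with an affine function of cost. Their algorithm, EDIT, applies this rule to a score that is meant to order responses as the edit probability does. We determine what a perfect ordering guarantees when costs lie in $[1,\kappa]$.

In the worst case, the best affine threshold on such a score has $\kappa$ times the optimal Type-II error, the same factor as a threshold that ignores cost. We then allow any family of selection rules, tuned and mixed in hindsight, and relax the tolerance to $(1+\delta)\varepsilon$. For the population problem with $0<\varepsilon\le 3/4$, the worst-case VC dimension necessary and sufficient to come within a factor $r$ of the optimum is
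$$\Theta\!\left(1+\frac{\log\kappa}{\log r}+\min\left\{\frac{\kappa-1}{r-1},\frac1{\sqrt{\delta(r-1)}}\right\}\right).$$
The last term disappears if errors are averaged over rounds, each of which presents the whole population. Thus, at a fixed approximation factor and exact tolerance, the population criterion requires exponentially larger dimension than its round-averaged counterpart.

## 1 Introduction

A deployed AI system produces more responses than an expert can check, and some take much longer to check than others. Mirrokni et al. (2026) model the resulting selection task as *Edit Discovery Optimization* (EDO). If $\eta(z)$ is the probability that the editor changes response $z$ and $c(z)$ is the cost of asking, they prove that an optimal policy selects $z$ when $\eta(z)>\alpha+\beta c(z)$, up to ties.

In practice, $\eta$ is replaced by a score, such as a language model's stated confidence. The discussion in their Section 3.2 suggests that a score with the right ordering is enough, provided that $\alpha$ and $\beta$ adapt. Their online theorem guarantees the budget and round-averaged Type-I control for every score, but gives no bound on Type-II error.

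With equal costs, the ordering is enough. With unequal costs, a policy must decide whether one expensive response is worth several cheaper ones ranked below it. The ranking does not answer this, so the answer must come from the parameters that the controller tunes. We therefore ask:

> *Given a perfect ranking, how many tunable thresholds are needed to approach the optimal Type-II error?*

We answer this up to absolute constants, measuring the number of thresholds by VC dimension. The lower bounds let the tuner know $\eta$, so more feedback or a better update rule cannot remove them.

**Contributions.** Let costs lie in $[1,\kappa]$, and let $r>1$ be the target approximation factor.

- We show that affine thresholds on a fixed, perfectly ordered score have worst-case factor exactly $\kappa$. The example is a finite batch and applies to every way of updating $\alpha$ and $\beta$ within the budget (Theorem 1).
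- For the population problem with $0<\varepsilon\le3/4$, we give matching bounds on the required dimension for all $\kappa$, all $r$, and all relative slacks $\delta$ in the tolerance. With no slack, the best factor at dimension $d$ is $1+\Theta((\kappa-1)/d)$. One score threshold in each of $d$ equally wide cost bands attains this order (Theorem 2).
- When errors are averaged over rounds and each round presents the whole population, we show that the required dimension is $\Theta(1+\log\kappa/\log r)$, even with no slack (Theorem 3).

## 2 Related Work

**Optimal selection under error constraints.** Sun and Cai (2007) showed that thresholding posterior probabilities minimizes the marginal false nondiscovery rate at a given marginal false discovery rate. Basu et al. (2018) treat weighted hypotheses through a value-to-cost ratio. Mirrokni et al. (2026), the closest work, include a budget and obtain the affine rule above. Cerulli (2026) studies budget and coverage constraints and bounds the loss from a misspecified cutoff. These works use numerical values or estimates of them. We bound the complexity of any family of rules that must serve all values consistent with a ranking.

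**Optimization from ordinal information.** The loss from knowing only rankings is called distortion in social choice (Procaccia and Rosenschein, 2006). Amanatidis et al. (2021) trade distortion against value queries, and Abels et al. (2022) study ordinal algorithms for an online knapsack problem. Geometric bucketing, which gives our logarithmic upper bounds, is standard in this literature and in knapsack approximation. To our knowledge, the linear and inverse-square-root terms caused by a false discovery constraint are new.

**Lower-bound tools.** We use a hypercube of instances in the style of Assouad, together with the Sauer–Shelah and Massart lemmas (Mohri et al., 2018, Chapter 3). The balanced sign pattern $(+,-,-,+)$ is the classical Prouhet pattern.

## 3 Fundamentals of Edit Discovery from Rankings

This section defines the approximation problem and solves it for the threshold rules used by EDIT.

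### 3.1 Problem Formulation

An interaction $Z$ has a cost $c(Z)\in[1,\kappa]$, where $\kappa>1$, and an edit probability $\eta(Z)$. A policy $\pi$ selects $z$ with probability $\pi(z)$. With $0/0=0$, its errors are
$$\mathrm{Err}_{\mathrm I}(\pi)=\frac{\mathbb E[\pi(1-\eta)]}{\mathbb E[\pi]},\qquad \mathrm{Err}_{\mathrm{II}}(\pi)=\frac{\mathbb E[(1-\pi)\eta]}{\mathbb E[1-\pi]}.$$
Fix $\varepsilon\in(0,1)$. For $\delta\ge0$, a policy is *$\delta$-admissible* if $\mathbb E[\pi c]\le B$ and $\mathrm{Err}_{\mathrm I}(\pi)\le(1+\delta)\varepsilon$. It is *feasible* if it is $0$-admissible. EDO minimizes Type-II error over feasible policies.

**Ordered scores.** A *design* consists of the law of $Z$, the cost $c$, the budget $B$, and a score $s(Z)\in[0,1]$. None of these requires editor feedback. We call $\eta$ *ordered* if it is a nondecreasing function of $s$.

**Families of rules.** To allow randomization, attach to $Z$ an independent uniform variable $U\in[0,1]$. A *rule* is a measurable set $S$ of pairs $(z,u)$, identified with the policy $\pi_S(z)=\Pr[(z,U)\in S]$. The *dimension* of a family of rules is its VC dimension. For example, one threshold in each of $d$ fixed groups gives dimension at most $d$. A *mixture* is a finite convex combination of these policies. Its individual rules need not be admissible.

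> **Required dimension.** For $r>1$, let $D_\delta(\kappa,r)$ be the least integer $d\ge1$ with the following property. Every design has a family of dimension at most $d$ such that, for every ordered $\eta$ and every feasible $\pi$, some $\delta$-admissible mixture $\rho$ from the family satisfies
> $$\mathrm{Err}_{\mathrm{II}}(\rho)\le r\,\mathrm{Err}_{\mathrm{II}}(\pi).$$

The family may depend on the whole design but not on $\eta$. The mixture may depend on both.

### 3.2 The Limit of Affine Thresholds

An *affine rule* selects all items with $s>\alpha+\beta c$ and none with $s<\alpha+\beta c$. Here $\alpha,\beta$ are real numbers, and ties may be broken arbitrarily.

**Theorem 1 (Affine thresholds).**

1. *For every design, ordered $\eta$, and feasible $\pi$, some feasible affine rule with $\beta=0$ has Type-II error at most $\kappa\,\mathrm{Err}_{\mathrm{II}}(\pi)$.*
2. *For every $r<\kappa$, there are a budget and a finite batch with deterministic labels, in which every edit outscores every non-edit, such that the following holds. Every affine rule within budget has more than $r$ times the Type-II error of a selection that is within budget and has zero Type-I error.*

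In the worst case, the cost coefficient $\beta$ therefore adds nothing to a perfect ranking. If the batch arrives in every round, part 2 applies in every round to EDIT with that fixed score.

The length-based costs of Mirrokni et al. permit $\kappa=16$. At this value, the construction gives a batch of 33 items on which every affine rule within budget has Type-II error at least $15/32\approx47\%$. A feasible selection achieves $1/18\approx5.6\%$.

## 4 Edit Discovery with More Thresholds

We now ask how far a richer family can improve on the factor $\kappa$.

### 4.1 Population Errors

**Theorem 2 (Required dimension).** *There are absolute constants $c_0,C_0>0$ such that, for all $0<\varepsilon\le3/4$, $\kappa>1$, $r>1$, and $\delta\ge0$,*
$$c_0\Psi\le D_\delta(\kappa,r)\le C_0\Psi,\qquad \Psi=1+\frac{\ln\kappa}{\ln r}+\min\left\{\frac{\kappa-1}{r-1},\frac1{\sqrt{\delta(r-1)}}\right\},$$
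*where $1/0=\infty$. Moreover, for every $\varepsilon\in(0,1)$,*
$$\frac{\kappa-1}{7680(r-1)}\le D_0(\kappa,r)\le\left\lceil\frac{\kappa-1}{r-1}\right\rceil.$$
*The upper bounds use a single rule, without mixing. The lower bounds hold even if $\eta$ is required to be strictly increasing in $s$.*

For $r=2$ and large $\kappa$, there are three regimes.

| Relative slack | Required dimension |
|---|---|
| $\delta\le\kappa^{-2}$ | $\Theta(\kappa)$ |
| $\kappa^{-2}\le\delta\le(\ln\kappa)^{-2}$ | $\Theta(\delta^{-1/2})$ |
| $\delta\ge(\ln\kappa)^{-2}$ | $\Theta(\log\kappa)$ |

The budget alone accounts for the logarithmic term. The other term arises because expensive, high-precision items create room under the Type-I constraint for many cheap items just below the precision target. A small misallocation among the expensive items then forces the policy to give up many cheap ones. For $\kappa\ge2$, the score in this construction is even within $\varepsilon/(1920d)$ of $\eta$ everywhere, where $d$ is the dimension of the family.

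The theorem also limits recalibration. If $g$ ranges over a fixed $k$-dimensional linear space, such as histograms with $k$ fixed bins, the rules $g(s)>\alpha+\beta c$ have dimension at most $k+2$. At exact tolerance, their worst-case factor is therefore $1+\Omega((\kappa-1)/k)$, however $g$ is fitted.

### 4.2 Round-Averaged Errors

The online criteria of Mirrokni et al. compute each error within a round and then average over rounds. To isolate the effect of this choice, suppose that each round presents the whole population and that rule $S_j$ is used in a fraction $\lambda_j$ of rounds.

Define $D_{\rm avg}(\kappa,r)$ as we defined $D_0(\kappa,r)$, but measure the mixture's errors by $\sum_j\lambda_j\mathrm{Err}_{\mathrm I}(S_j)$ and $\sum_j\lambda_j\mathrm{Err}_{\mathrm{II}}(S_j)$. The benchmark is still any policy feasible for EDO.

**Theorem 3 (Round averaging).** *For all $\varepsilon\in(0,1)$, $\kappa>1$, and $r>1$,*
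$$\frac{\ln\kappa}{640\ln r}\le D_{\rm avg}(\kappa,r)\le\left\lceil\frac{2\ln\kappa}{\ln r}\right\rceil.$$
*The upper bound mixes one rule with the empty rule and meets the budget in every round.*

In particular, $D_0(\kappa,2)=\Theta(\kappa)$ while $D_{\rm avg}(\kappa,2)=\Theta(\log\kappa)$ as $\kappa\to\infty$. An empty round counts as zero Type-I error, so it can offset violations in other rounds. It leaves the pooled confirmation rate unchanged.

## 5 Conclusion and Limitations

Two parameters describe the optimal edit-discovery policy when edit probabilities are known. For a score that only ranks, we have determined the required dimension up to constants. It depends on the cost ratio, on how strictly Type-I error is enforced, and on how errors are aggregated.

These are worst-case approximation results. The upper bounds tune thresholds in hindsight and do not address learning them from selective feedback. The lower-bound constants in Theorems 2 and 3 are not optimized and are weak at moderate $\kappa$. The guarantees are multiplicative, and the hard instances for those two theorems can have small absolute errors. Theorem 1 concerns a fixed score. Training the score enlarges the family, and Theorem 2 then applies with the dimension of that larger family.

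## Appendix A: Proofs

Throughout, $p=1-\varepsilon$ and $w=r-1$. For a rule $S$, write $|S|$ for its probability, $\eta(S)=\int_S\eta$, and $c(S)=\int_Sc$. We represent a feasible benchmark $\pi$ by the rule $\Pi=\{(z,u):u<\pi(z)\}$.

Let
$$v(z,u)=\Pr[s(Z)<s(z)]+u\Pr[s(Z)=s(z)]$$
be the randomized score percentile, and define the cost percentile $v'$ in the same way. Both are uniform on $[0,1]$. Up to null sets, an ordered $\eta$ is a nondecreasing function of $v$, and $c$ is a nondecreasing function of $v'$.

A *top set* of $E$ is a set $E\cap\{v>\tau\}$. Its mass and cost are continuous in $\tau$. Among subsets of $E$ of the same mass, it maximizes the integral of every bounded nondecreasing function of $v$.

We repeatedly use the implication
$$|S|\le|\Pi|\ \text{ and }\ \eta(\Pi)-\eta(S)\le w\,\eta(\Pi^c)\quad\Longrightarrow\quad\mathrm{Err}_{\mathrm{II}}(S)\le(1+w)\mathrm{Err}_{\mathrm{II}}(\Pi).\tag{1}$$
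It holds because the hypotheses give $\eta(S^c)\le(1+w)\eta(\Pi^c)$ and $|S^c|\ge|\Pi^c|$.

### A.1 Proof of Theorem 1

**Lemma 1 (Equally wide bands).** *Partition $[1,\kappa]$ into intervals of width at most $w$. For every ordered $\eta$ and feasible $\Pi$, there is a feasible union $S$ of top sets, one per cost band, with $\mathrm{Err}_{\mathrm{II}}(S)\le(1+w)\mathrm{Err}_{\mathrm{II}}(\Pi)$.*

*Proof.* In each band, take the top set whose mass equals that of $\Pi$ in the band. Their union $T$ has $|T|=|\Pi|$ and $\eta(T)\ge\eta(\Pi)$, so neither error increases. If $c(T)\le c(\Pi)$, take $S=T$.

Otherwise, choose $\ell$ so that $S=T\cap\{v>\ell\}$ has $c(S)=c(\Pi)$. Removing the lowest-ranked items does not increase Type-I error, so $S$ is feasible. Choose $a\ge0$ with $\eta\le a$ on $\{v\le\ell\}$ and $\eta\ge a$ on $\{v>\ell\}$. Then
$$\int_\Pi(\eta-a)\le\int_\Pi(\eta-a)_+\le\int_T(\eta-a)_+=\int_S(\eta-a).$$
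Hence $\eta(\Pi)-\eta(S)\le a(|\Pi|-|S|)$.

Let subscript $j$ denote restriction to band $j$, whose left endpoint is $b_j\ge1$. Put $\Delta_j=|\Pi_j|-|S_j|\ge0$. Since $|\Pi_j\setminus S_j|=|S_j\setminus\Pi_j|+\Delta_j$,
$$c(\Pi_j\setminus S_j)\ge b_j|S_j\setminus\Pi_j|+\Delta_j,\qquad c(S_j\setminus\Pi_j)\le(b_j+w)|S_j\setminus\Pi_j|.$$
Summing over $j$ and using $c(S)=c(\Pi)$ gives $|\Pi|-|S|\le w|S\setminus\Pi|$. Since $\eta\ge a$ on $S$,
$$\eta(\Pi)-\eta(S)\le wa|S\setminus\Pi|\le w\,\eta(\Pi^c).$$
Now apply (1). ∎

Part 1 of the theorem is Lemma 1 with a single band and $w=\kappa-1$.

For part 2, fix $0<\theta<\kappa-1$ and a positive integer $n_2$. Let $B=n_2(1+\theta)$ and use the following batch.

| Group | Number of items | Cost | Score | Edited |
|---|---|---|---|---|
| 1 | $n_1>B$ | $1$ | $1/2$ | no |
| 2 | $n_2$ | $1+\theta$ | $1/2+\theta/(4\kappa)$ | yes |
| 3 | $n_3=\lceil B/\kappa\rceil$ | $\kappa$ | $1$ | yes |

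Let $f_i$ be the value of $s-\alpha-\beta c$ on group $i$, and put $\lambda=\theta/(\kappa-1)$. In the cost–score plane, group 2 lies strictly below the segment joining the other two groups. Therefore $f_2<(1-\lambda)f_1+\lambda f_3$.

If an affine rule selects any item of group 2, then $f_2\ge0$, so $f_1>0$ or $f_3>0$. The rule then also selects all of group 1 or all of group 3, and exceeds the budget. Every affine rule within budget thus skips all of group 2 and has Type-II error at least $n_2/(n_2+n_1)$.

Selecting exactly group 2 costs $B$, has zero Type-I error, and has Type-II error $n_3/(n_3+n_1)$. The ratio of the two errors tends to $\kappa$ as $n_1\to\infty$, then $n_2\to\infty$, then $\theta\to0$. The numerical example uses $\kappa=16$, $\theta=1/15$, and $(n_1,n_2,n_3)=(17,15,1)$. ∎

### A.2 Proof of Theorem 2: Upper Bounds

Unions of top sets in $k$ fixed bands have dimension at most $k$, since two points in one band cannot be shattered. Lemma 1 therefore gives, for every $\varepsilon$ and $\delta$,
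$$D_\delta(\kappa,r)\le\lceil(\kappa-1)/w\rceil.\tag{2}$$
To use the slack $\delta$, we need a second exchange argument.

**Lemma 2 (Geometric bands).** *Let $\eta$ be ordered, and suppose that costs on $E$ differ by a factor of at most $R$. There is a top set $T$ of $E$ with $c(T)\le c(\Pi\cap E)$ such that $I=T\setminus\Pi$ and $O=(\Pi\cap E)\setminus T$ satisfy*
$$|I|\le|O|\le R|I|,\qquad \eta(O)\le R\,\eta(I).$$
*If $a$ is the essential supremum of $\eta$ on $O$, taken as zero when $O$ is null, then $\eta\ge a$ on $I$ and*
$$\int_I(p-\eta)-\int_O(p-\eta)\le(a-p)(|O|-|I|).\tag{3}$$

*Proof.* Take the largest top set whose mass and cost are both at most those of $\Pi\cap E$. Then $|I|\le|O|$, and by continuity one of the two constraints is tight. If mass is tight, $|O|=|I|$. If cost is tight, $c(O)=c(I)$, so $|O|\le R|I|$.

Every point of $I$ ranks above every point of $O$, so $\eta\ge a$ on $I$. This gives (3) and $\eta(O)\le a|O|\le R\,\eta(I)$. ∎

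**Lemma 3 (Using the slack).** *If $\varepsilon\le3/4$ and $\delta>0$, then $D_\delta(\kappa,r)\le8(k_0+k)$, where*
$$k_0=\left\lceil\frac{\ln\kappa}{\ln r}\right\rceil,\qquad k=\left\lceil\frac{12}{w}+\sqrt{\frac2{\delta w}}\right\rceil.$$

*Proof.* **The family.** Fix $k_0$ cost bands, each of ratio at most $r$. A rule cuts the $v$-axis at $k$ arbitrary points. In the lowest interval, it selects a top set within each cost band. In each of the other $k$ intervals, it selects the items below a threshold on $v'$.

Put $K=k_0+k$. On $n$ points, the cuts induce at most $\binom{n+k}{k}\le\binom{n+K}{K}\le(e(1+n/K))^K$ partitions. Given the cuts, let the $K$ cells contain $n_1,\dots,n_K$ points. The thresholds then give at most $\prod_j(n_j+1)\le(1+n/K)^K$ subsets. At $n=8K$, the total is at most $(81e)^K<2^n$. The dimension is therefore less than $8K$.

**A first approximation.** Fix an ordered $\eta$ and a feasible $\Pi$. The sets
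$$L=\{\eta\le p\},\qquad H_j=\left\{\varepsilon(j-1)^2/k^2<\eta-p\le\varepsilon j^2/k^2\right\},\quad 1\le j\le k,$$
are consecutive intervals of $v$, up to null sets. Within each cost band of $L$, take the top set from Lemma 2 with $R=r$. Within $H_j$, take the items of smallest $v'$, with total mass $|\Pi\cap H_j|$. The union $T$ belongs to the family and has $|T|\le|\Pi|$ and $c(T)\le c(\Pi)$.

For any rule $S$, define $N(S)=\int_S(p-\eta)_+$ and $P(S)=\int_S(\eta-p)_+$. The relaxed Type-I constraint is
$$N(S)-P(S)\le\delta\varepsilon|S|.\tag{4}$$
On $L$, the right side of (3) is nonpositive. Together with feasibility of $\Pi$, this gives $N(T)\le N(\Pi)\le P(\Pi)$.

Write $P=P(T)$, $x_j=|(T\setminus\Pi)\cap H_j|$, $X=\sum_jx_j$, and $q=\varepsilon X/k^2$. Equal masses are exchanged within each $H_j$, so
$$P(\Pi)-P\le\frac{\varepsilon}{k^2}\sum_j(2j-1)x_j.\tag{5}$$
Also, $P\ge(\varepsilon/k^2)\sum_j(j-1)^2x_j$. Writing $2j-1=1+2(j-1)$ and applying Cauchy–Schwarz bounds the right side of (5) by $q+2\sqrt{qP}$. Consequently,
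$$N(T)\le Q:=(\sqrt P+\sqrt q)^2.\tag{6}$$

**Restoring the Type-I constraint.** If $T$ satisfies (4), let $S=T$ and $y=0$. Otherwise, remove items from $T\cap L$ in increasing order of $v$ until (4) holds with equality. This happens by continuity, since (4) holds once all of $T\cap L$ is removed. The resulting rule $S$ is in the family.

Let $M=|T\cap L|$, let $f$ be the fraction of this mass that is retained, and let $y=(1-f)M$. If $f=0$, equality in (4) forces $|S|=0$ and hence $P=X=0$. Then (6) contradicts the violation of (4) by $T$. Thus $f>0$.

The removed items have the largest values of $p-\eta$, so $N(S)\le fN(T)\le fQ$. Equality in (4) now gives $\delta\varepsilon fM\le fQ-P$. Therefore
$$\delta\varepsilon y\le(1-f)\left(Q-\frac Pf\right)=Q+P-\left(fQ+\frac Pf\right)\le(\sqrt Q-\sqrt P)^2=q.$$
In both cases, $S$ is $\delta$-admissible and $y\le X/(\delta k^2)$.

**Type-II error.** By Lemma 2, the exchanges in $L$ lose edit mass at most $w\,\eta((T\setminus\Pi)\cap L)$. By (5), those outside $L$ lose at most $2\varepsilon X/k\le6pX/k$. The removal loses at most $py$. The last two losses sum to at most
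$$pX\left(\frac6k+\frac1{\delta k^2}\right)\le wpX\le w\,\eta((T\setminus\Pi)\setminus L).$$
Hence $\eta(\Pi)-\eta(S)\le w\,\eta(\Pi^c)$, and (1) applies. ∎

It remains to compare these bounds with $\Psi$. Since $\ln r\le w$,
$$\frac{\kappa-1}{w}\le\frac{2\ln\kappa}{\ln r}\qquad\text{when }\kappa\le2.\tag{7}$$
If $\kappa\le2$, or if the minimum in $\Psi$ equals $(\kappa-1)/w$, then (2) gives $D_\delta\le2\Psi$. Otherwise, $\delta>0$ and $12/w\le18\ln\kappa/\ln r$, so Lemma 3 gives $D_\delta\le152\Psi$. ∎

### A.3 Proof of Theorem 2: Lower Bounds

Fix an integer $d\ge1$ and put $m=40d$. A *test instance* has finitely many types with fixed masses, costs, and positive scores, and a fixed budget. Masses need not sum to one, since they can be rescaled together with the budget.

Some types are *probes*. They form $m$ blocks of equal size, with a fixed sign pattern $\chi$ within each block. For $\sigma\in\{\pm1\}^m$, the probe in position $i$ of block $j$ has sign $\sigma_j\chi_i$.

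For each $\sigma$, the instance specifies an edit probability $\eta_\sigma>0$ that is strictly increasing in the score. The policy $\pi_\sigma$ that skips exactly the negative probes must be feasible under $\eta_\sigma$.

Write $\mathrm{miss}_\sigma(\rho)=\int(1-\rho)\eta_\sigma$. Call $\rho$ *$\sigma$-far* if the unweighted average of $|\rho-\pi_\sigma|$ over the probes is at least $1/4$.

**Lemma 4 (Reduction).** *Let $\Gamma>r$. Suppose that, for every $\sigma$, every $\sigma$-far policy $\rho$ that is $\delta$-admissible under $\eta_\sigma$ satisfies*
$$\mathrm{miss}_\sigma(\rho)\ge\Gamma\,\mathrm{miss}_\sigma(\pi_\sigma).$$
*Then $D_\delta(\kappa,r)>d$. If the inequality holds for every $\sigma$-far policy within budget, then also $D_{\rm avg}(\kappa,r)>d$.*

*Proof.* Let $W$ be the total mass. Add a null type with score $0$, edit probability $0$, cost $1$, and mass $W_0$, where $\Gamma W_0/(W+W_0)>r$. Each $\pi_\sigma$ skips this type. Consider any family of dimension at most $d$ for the resulting design.

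We first find a $\sigma$ for which every mixture is $\sigma$-far. Farness is a closed condition on the induced policy. We may therefore pass to a countable subfamily whose induced policies are dense among those of the family, which makes the suprema below measurable.

Fix a position $i$ and a value $u$, and let $z_{ji}$ be the probe in position $i$ of block $j$. By the Sauer–Shelah lemma, the family induces at most $(em/d)^d$ patterns on the $m$ points $(z_{ji},u)$. Massart's lemma states that $\mathbb E_\sigma\max_{a\in A}\sigma\cdot a\le\sqrt{2m\ln|A|}$ for $A\subseteq\{\pm1\}^m$ and uniform $\sigma$. Thus
$$\mathbb E_\sigma\sup_S\frac1m\sum_{j=1}^m\sigma_j\chi_i\bigl(2\cdot\mathbf 1_S(z_{ji},u)-1\bigr)\le\sqrt{\frac{2\ln(40e)}{40}}<\frac12.$$
Average over $i$ and $u$, and use that a supremum of averages is at most the average of the suprema. It follows that, for some $\sigma$, the average of $\sigma_j\chi_i(2\pi_S(z_{ji})-1)$ over the probes is at most $1/2$ for every rule $S$. The same bound holds for mixtures. Since
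$$|\rho(z_{ji})-\pi_\sigma(z_{ji})|=\tfrac12\bigl(1-\sigma_j\chi_i(2\rho(z_{ji})-1)\bigr),$$
every mixture is $\sigma$-far.

Now let $\rho$ be a $\delta$-admissible mixture. Deselecting the null type preserves admissibility, farness, and $\mathrm{miss}_\sigma(\rho)$. The hypothesis therefore gives
$$\mathrm{Err}_{\mathrm{II}}(\rho)\ge\frac{\mathrm{miss}_\sigma(\rho)}{W+W_0}>r\,\frac{\mathrm{miss}_\sigma(\pi_\sigma)}{W_0}\ge r\,\mathrm{Err}_{\mathrm{II}}(\pi_\sigma).$$
The first inequality holds for each individual rule, and its right side is affine in the policy. It therefore also holds for the round-averaged Type-II error, which proves the second claim. ∎

**First construction: the budget.** Put $R=\kappa^{1/(4m)}$ and $b=1/(2\kappa)$. Use probes $i=1,\dots,2m$ in consecutive blocks with pattern $(+,-)$. Probe $i$ has cost $R^{2i}$, mass $R^{-2i}$, and score $bR^{2i}$. Its edit probability is $bR^{2i}$ if its sign is positive and $bR^{2i-1}$ otherwise.

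Add a type of mass $2m/\varepsilon$ whose cost, score, and edit probability all equal $1$. Set $B=m+2m/\varepsilon$. The edit probabilities are strictly increasing in the score. Each $\pi_\sigma$ costs exactly $B$ and has Type-I error at most $\varepsilon$, and $\mathrm{miss}_\sigma(\pi_\sigma)=mb/R$.

Let $\theta=(b+b/R)/2$. The function $\eta_\sigma-\theta c$ is positive exactly where $\pi_\sigma=1$. On each probe, its absolute value times the probe's mass is $b(R-1)/(2R)$. Every $\sigma$-far $\rho$ within budget therefore satisfies
$$\int(\pi_\sigma-\rho)\eta_\sigma\ge\int(\pi_\sigma-\rho)(\eta_\sigma-\theta c)\ge\frac m2\cdot\frac{b(R-1)}{2R}=\frac{R-1}4\,\mathrm{miss}_\sigma(\pi_\sigma).$$
The left side equals $\mathrm{miss}_\sigma(\rho)-\mathrm{miss}_\sigma(\pi_\sigma)$. If $d=D_\delta$ or $d=D_{\rm avg}$, Lemma 4 forces $R\le1+4w\le r^4$. Hence
$$D_\delta(\kappa,r),\ D_{\rm avg}(\kappa,r)\ \ge\ \frac{\ln\kappa}{640\ln r}.\tag{8}$$
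By (7) and $D_\delta\ge1$, this proves both lower bounds in Theorem 2 when $\kappa\le2$.

**Second construction: the Type-I constraint.** Assume $\kappa\ge2$ and take $d=D_\delta(\kappa,r)$. Use probes $i=1,\dots,4m$ in consecutive blocks with pattern $(+,-,-,+)$, and write $\zeta_i$ for the sign of probe $i$. It has mass $1/(2m)$ and cost $c_i=1+i(\kappa-1)/(4m)$. Add a *filler* type, indexed by $0$, with cost $1$ and mass $M\ge0$ to be chosen. Set
$$b=\frac{\varepsilon p}4,\qquad \nu=\frac{2m+5/6}{4m(1+M)}\le\frac1{1+M},\qquad\beta=\frac b{\kappa-1},\qquad\alpha=p-b\nu-\beta.$$
Since $\kappa\ge2$, we have $0<\alpha<p$. Give every type the score $\alpha+\beta c$, and define
$$\eta_\sigma(0)=\alpha+\beta=p-b\nu,\qquad\eta_\sigma(i)=\alpha+\beta c_i+\frac{\zeta_ib}{12m}=p+b\left(\frac{i+\zeta_i/3}{4m}-\nu\right).$$
Scores and edit probabilities both increase strictly with the index. They lie in $[p-b,\,p+2b]\subset(0,\min\{1,2p\}]$ and differ by at most $b/(12m)\le\varepsilon/(1920d)$.

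For every $\sigma$, the positive probes have total mass $1$ and mean index $2m+1/2$. The cost of $\pi_\sigma$ is therefore independent of $\sigma$, and we take it as $B$. Also,
$$\int\pi_\sigma(\eta_\sigma-p)=b\left(\frac{2m+5/6}{4m}-\nu(1+M)\right)=0,$$
so $\pi_\sigma$ has Type-I error exactly $\varepsilon$. The negative probes have total mass $1$, so $\mathrm{miss}_\sigma(\pi_\sigma)\le2p$.

Let $\rho$ be $\sigma$-far and $\delta$-admissible, and write $\langle h\rangle=\int(\pi_\sigma-\rho)h$. The budget gives $\langle c\rangle\ge0$. The probes have equal masses totalling $2$, so farness gives
$$\langle\eta_\sigma-\alpha\rangle\ge\langle\eta_\sigma-\alpha-\beta c\rangle\ge\frac b{12m}\cdot\frac12=\frac b{24m}.$$
The Type-I constraint gives
$$\langle\eta_\sigma-p\rangle=\int\rho(p-\eta_\sigma)\le\delta\varepsilon(M+2).$$
Combine these using $(p-\alpha)\eta=p(\eta-\alpha)-\alpha(\eta-p)$ and $0<\alpha<p$:
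$$b\left(\nu+\frac1{\kappa-1}\right)\langle\eta_\sigma\rangle\ge p\left(\frac b{24m}-\delta\varepsilon(M+2)\right).$$
Suppose that $M$ satisfies
$$\delta(M+2)\le\frac p{192m}.\tag{9}$$
Then the right side above is at least $pb/(48m)$. Since $\langle\eta_\sigma\rangle=\mathrm{miss}_\sigma(\rho)-\mathrm{miss}_\sigma(\pi_\sigma)$ and $\mathrm{miss}_\sigma(\pi_\sigma)\le2p$, Lemma 4 forces
$$96mw\left(\nu+\frac1{\kappa-1}\right)\ge1.\tag{10}$$

We finish with three cases.

1. **$\delta=0$.** Take $M=\kappa$. Then (9) holds and $\nu\le1/(\kappa-1)$. By (10), $m\ge(\kappa-1)/(192w)$, so $d\ge(\kappa-1)/(7680w)$. This case holds for every $\varepsilon\in(0,1)$.

2. **$0<\delta\le p/(384m)$, with $p\ge1/4$.** Choose $M\ge0$ with equality in (9). Then $\nu\le2/(M+2)\le1536m\delta$. One of the two terms in (10) is at least $1/2$, so
$$m\ge\min\left\{\frac{\kappa-1}{192w},\ \frac1{544\sqrt{\delta w}}\right\}.$$

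3. **$\delta>p/(384m)$, with $p\ge1/4$.** Here $m\ge1/(1536\delta)$. By (8), also $m\ge\ln2/(16w)\ge1/(24w)$. Multiplying these gives $m\ge1/(192\sqrt{\delta w})$.

Together with (8) and $d\ge1$, these cases bound each of the three terms of $\Psi$ by an absolute constant times $d$. ∎

### A.4 Proof of Theorem 3

The lower bound is (8). For the upper bound, let $R=\sqrt r$ and use $\lceil2\ln\kappa/\ln r\rceil$ cost bands, each of ratio at most $R$. The family of unions of top sets has at most this dimension and contains the empty rule.

Apply Lemma 2 in each band $j$, obtaining $I_j$, $O_j$, and $a_j$. Let $T$ be the union of the top sets. Then $c(T)\le B$, and (1) with $R-1$ in place of $w$ gives $\mathrm{Err}_{\mathrm{II}}(T)\le R\,\mathrm{Err}_{\mathrm{II}}(\Pi)$. If $|T|=0$, this rule alone suffices, so assume $|T|>0$.

Since $a_j\le1$, we have $a_j-p\le\varepsilon a_j$. Feasibility of $\Pi$ and (3) then give
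$$\int_T(p-\eta)\le\sum_j\varepsilon a_j(R-1)|I_j|\le\varepsilon(R-1)\eta(\Pi^c).$$
Hence $\mathrm{Err}_{\mathrm I}(T)\le\varepsilon(1+y)$, where $y=(R-1)\eta(\Pi^c)/|T|$.

Use $T$ with weight $1/(1+y)$ and the empty rule with weight $y/(1+y)$. Both rules meet the budget, and the average Type-I error is at most $\varepsilon$. The empty rule has Type-II error $\mathbb E[\eta]\le\mathrm{Err}_{\mathrm{II}}(T)+|T|$. Since $\eta(\Pi^c)\le\mathrm{Err}_{\mathrm{II}}(\Pi)$, the average Type-II error is at most
$$\mathrm{Err}_{\mathrm{II}}(T)+y|T|\le(2R-1)\,\mathrm{Err}_{\mathrm{II}}(\Pi)\le r\,\mathrm{Err}_{\mathrm{II}}(\Pi).\qquad∎$$
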